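# Channel combining in few layers: a golden-ratio law for the sum cutoff rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arıkan improved the sum cutoff rate of a discrete memoryless channel (DMC) by combining copies of it through $k$ layers of two-input gates, wired as a Kronecker power. On an erasure channel this wiring closes the gap to capacity only exponentially in $k$. We determine how fast the gap can close when the gates, the wiring and the number of copies are arbitrary. Suppose that the channel has a prime-power number $q$ of inputs, positive capacity, and an output reachable from every input. With uniform inputs, the least gap between the symmetric capacity and the normalized sum cutoff rate is $\exp(-\Theta(\lambda^k))$, where $\lambda$ is the golden ratio for $q=2$ and $\lambda=2$ for $q\ge3$. Thus $\log_\lambda\ln(1/\epsilon)+O(1)$ layers are necessary and sufficient for a gap $\epsilon$, and $O(\epsilon^{-2})$ copies suffice at this depth. The results concern the label map; no efficient decoder is claimed for general channels.

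## I. Introduction

For a DMC $W$ and an input distribution $Q$, put
$$
R_0(Q,W)=-\ln\sum_z\Big[\sum_uQ(u)\sqrt{W(z|u)}\Big]^2,\qquad
\tau(W)=\sum_z\min_uW(z|u).
$$
The first quantity is the cutoff rate, in nats. The second is positive when some output can be reached from every input.

Fix a DMC $V$ with input alphabet $\mathbb F_q$ and capacity $C$. Its information density under uniform input is
$$
\imath(x,y)=\ln\frac{V(y|x)}{q^{-1}\sum_{x'}V(y|x')}.
$$
The mean $I$ of $\imath$ is the symmetric capacity, and we write $\sigma^2$ for its variance. We assume throughout that
$$
I>0\quad\text{and}\quad\tau:=\tau(V)>0. \tag{1}
$$
It follows that $I<\ln q$ and $\sigma>0$. For $q=2$, (1) excludes only useless and noiseless channels. For the binary erasure channel (BEC) and the binary symmetric channel (BSC), $I=C$.

Following Pinsker [2] and Massey [3], Arıkan [1] considered the following scheme. Independent inputs $U_i\sim Q_i$, $1\le i\le n$, enter a bijective *label map* $f:\mathbb F_q^n\to\mathbb F_q^n$. The word $\mathbf X=f(\mathbf U)$ is sent over $n$ copies of $V$ and received as $\mathbf Y$. Successive cancellation produces the subchannels $W_i:U_i\to(\mathbf Y,U_1,\dots,U_{i-1})$, and the normalized sum cutoff rate is
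$$
\hat R_{0,S}=\frac1n\sum_{i=1}^nR_0(Q_i,W_i).
$$
The $Q_i$ are uniform unless stated otherwise.

### A. Arıkan's example

Section IV of [1] tabulates $\hat R_{0,S}$ on a BSC for the maps $\mathbf u\mapsto\mathbf uA^{\otimes k}$, $k\le4$, where $A=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Such a map consists of $k$ layers of copies of $A$. These maps later became polar codes [4].

**Example 1.** A BEC with erasure probability $z$ has capacity minus cutoff rate equal to
$$
\ln(1+z)-z\ln2\ge z(1-z)/8.
$$
Each layer of $A^{\otimes k}$ replaces $z$ by $z^2$ and $2z-z^2$. The average of $z(1-z)$ over these two values is $1-z(1-z)\ge3/4$ times its old value. Starting from erasure probability $z$, we therefore have
$$
I-\hat R_{0,S}\ge\tfrac18z(1-z)(3/4)^k.
$$
So a gap $\epsilon$ takes at least of the order of $\ln(1/\epsilon)$ layers. Sharper estimates are given in [5].

Kronecker powers of larger kernels reduce the number of copies to nearly $\epsilon^{-2}$ on binary-input symmetric channels [6], but their depth remains logarithmic. Pruning [7] lowers the *average* number of layers on a wire to $O(\ln\ln(1/\epsilon))$, while the maximum remains logarithmic.

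### B. Outline

The example leads to two questions. How much can $k$ layers achieve if they may be wired in any way? Does a shallow map have to combine many more copies than a deep one?

A *layer* applies arbitrary bijections to disjoint groups of one or two coordinates, with arbitrary permutations of the coordinates before and after. A map has *depth at most $k$* if it is a composition of $k$ layers. Thus the gates may be nonlinear, and the wiring and the decoding order are free. Define
$$
\Delta(n,k)=I-\max_f\hat R_{0,S},
$$
where the maximum is over maps of depth at most $k$ on $n$ coordinates. Put
$$
\phi=\frac{1+\sqrt5}2,\qquad
\lambda=\begin{cases}\phi,&q=2,\\2,&q\ge3.\end{cases}
$$

**Theorem 1.** *Assume (1). There are positive constants $c_1,c_2,c_3$, depending only on $V$, such that for all $n,k\ge1$,*
$$
e^{-c_1\lambda^k}\le\Delta(n,k)\le c_3\big(e^{-c_2\lambda^k}+n^{-1/2}\big). \tag{2}
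$$
*The upper bound is attained by linear maps. The lower bound also holds for $C-\hat R_{0,S}$ under arbitrary input distributions $Q_1,\dots,Q_n$.*

Hence the least depth that gives a gap $\epsilon$ is $\log_\lambda\ln(1/\epsilon)+O(1)$, and $n=O(\epsilon^{-2})$ suffices at this depth. For binary inputs the leading term is about $1.44\log_2\ln(1/\epsilon)$, and the construction uses no gate other than $A$.

The same law governs block codes. A *code of depth at most $k$* is obtained by fixing $n-K$ inputs of a map of depth at most $k$. The other $K$ inputs carry a uniform message.

**Theorem 2.** *Assume (1), and fix $0<p<1/2$ and $r>0$. Let $\Phi$ be the standard normal distribution function.*

*(a) For all large $n$, there is a code of depth at most $\log_\lambda\ln n+O(1)$ with average block error probability at most $p$ and*
$$
K\ln q\ge nI+\sigma\sqrt n\,\Phi^{-1}(p)-O(1).
$$

*(b) Every code with $K\ge rn$ and average block error probability at most $p$ has depth at least $\log_\lambda\ln n-O(1)$.*

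On the BEC and the BSC, the $\sqrt n$ term in (a) is optimal among all codes [8]. On these channels, the optimal second-order rate therefore costs only a bounded number of layers more than any fixed positive rate.

Section II proves the lower bounds. Section III constructs maps that spread sparse words at the rate $\lambda$. Section IV shows that a bounded number of further layers gives them random-coding performance near $I$. Section V completes the proofs.

## II. Channel combining in layers

For a label map $f$, let $J_i$ be the set of indices $j$ such that $x_j$ depends on $u_i$.

**Lemma 1.** *If $f$ has depth at most $k$, then $\sum_i|J_i|\le n\lambda^k$.*

*Proof.* We always have $|J_i|\le2^k$, which settles $q\ge3$.

Let $q=2$. The affine group of $\mathbb F_2^2$ has order $24$, so every bijection of two bits is affine. Hence $f(\mathbf u)=\mathbf uF_1\cdots F_k+\mathbf x_0$, where each $F_t$ is block diagonal with blocks $[1]$ and $A$, up to row and column permutations. As a real matrix, $F_t$ has spectral norm at most $\|A\|=\phi$. The number of ones in the product modulo 2 is at most the sum of the entries of the real product, which is
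$$
\mathbf 1F_1\cdots F_k\mathbf 1^{\mathsf T}\le n\phi^k.\qquad\blacksquare
$$

This norm argument is the one used by Even and Monien [9] for gossiping with one-way calls. The next lemma turns it into a loss of cutoff rate.

**Lemma 2.** *If $W$ has mutual information $I'$ under $Q$, then*
$$
I'-R_0(Q,W)\ge\tau(W)\,\psi(I'),\qquad
\psi(t)=2\ln\Big(1+\frac{t^2(1-e^{-t/2})}{32}\Big).
$$

*Proof.* Let $P$ be the output distribution and $\jmath=\ln[W(Z|U)/P(Z)]$. By the Cauchy–Schwarz inequality,
$$
e^{-R_0(Q,W)}\ge\Big(\sum_{u,z}Q(u)\sqrt{W(z|u)P(z)}\Big)^2=\big(\mathbb E\,e^{-\jmath/2}\big)^2.
$$
With $g(t)=e^t-1-t\ge0$, this gives
$$
I'-R_0(Q,W)\ge2\ln\big(1+\mathbb E\,g((I'-\jmath)/2)\big).
$$
On the event $\jmath\le I'/2$, the value of $g$ is at least $I'^2/32$. For each $z$, Markov's inequality shows that the inputs with $W(z|u)\le e^{I'/2}P(z)$ have $Q$-probability at least $1-e^{-I'/2}$. So the event has probability at least $\tau(W)(1-e^{-I'/2})$. Finally, $\ln(1+st)\ge s\ln(1+t)$ for $0\le s\le1$ and $t\ge0$. $\blacksquare$

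*Proof of the lower bounds in Theorem 1.* Let the $Q_i$ be arbitrary, and let $I_i$ be the mutual information of $W_i$. The chain rule gives $\sum I_i\le nC$, and $\sum I_i=nI$ for uniform inputs. If $\sum I_i\le nI/2$, the gap is at least $I/2$.

Otherwise, put $r=I/(4\ln q)$. At least $rn$ indices have $I_i\ge I/4$. By Lemma 1, at least $rn/2$ of them also have $|J_i|\le2\lambda^k/r$.

In the transition probabilities of $W_i$, replace $V(y_j|x_j)$ by $\min_xV(y_j|x)$ for each $j\in J_i$. The result is a lower bound that does not depend on $u_i$ and has total mass $\tau^{|J_i|}$. Thus $\tau(W_i)\ge\tau^{|J_i|}$. Since $\psi$ is increasing, Lemma 2 shows that the gap is at least
$$
\frac r2\,\psi(I/4)\,\tau^{2\lambda^k/r}.
$$
In both cases it is at least $e^{-c_1\lambda^k}$ for a suitable $c_1$. $\blacksquare$

*Proof of Theorem 2(b).* At least $rn/2$ message inputs have $|J_i|\le2\lambda^k/r$. Each $J_i$ has at most $2^k$ elements, and each output belongs to at most $2^k$ of these sets. We can therefore select at least $rn/(2\cdot4^k)$ such inputs with pairwise disjoint $J_i$.

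Reveal all other inputs to the decoder. The selected inputs then pass through independent channels $W$, each with $\tau(W)\ge\tau^{2\lambda^k/r}$. A uniform input to $W$ is guessed correctly with probability at most $1-\tau(W)/2$. Hence
$$
\tfrac12\le\exp\big(-rn\,4^{-k-1}\tau^{2\lambda^k/r}\big),
$$
which gives $\ln n=O(\lambda^k)$. $\blacksquare$

## III. Linear label maps with optimal spreading

Write $|\mathbf c|$ for Hamming weight. For a linear code $\mathcal D$, define
$$
\Lambda_\delta(\mathcal D)=\sum_{\mathbf c\in\mathcal D\setminus\{0\}}\delta^{|\mathbf c|}.
$$

**Proposition 1.** *Fix $0<\eta<1/2$ with $1/\eta$ an integer. There are $\delta>0$ and a multiple $a$ of $2/\eta$ with the following property. For every large multiple $n$ of $a$, there is an invertible $n\times n$ matrix $F_0$ of depth at most $\log_\lambda\ln n+O(1)$ such that the span $\mathcal D_K$ of its last $K$ rows satisfies*
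$$
\Lambda_\delta(\mathcal D_K)\le1/n,\qquad\Lambda_\delta(\mathcal D_K^\perp)\le1/n \tag{3}
$$
*for all $\eta n\le K\le(1-\eta)n$.*

### A. Growth of a single word

Let $n=2m$, and split each word into halves $(\mathbf z,\mathbf z')$. A *shuffle* multiplies the halves by independent uniform monomial matrices. That is, it randomly permutes each half and scales its letters by random nonzero constants. A *round* is a shuffle followed by the gates $(z_i,z_i')\mapsto(z_i,z_i')M$, $1\le i\le m$, where
$$
M=\begin{bmatrix}0&1\\1&1\end{bmatrix}\ \ (q=2),\qquad
M=\begin{bmatrix}1&1\\1&\omega\end{bmatrix},\ \omega\ne0,1\ \ (q\ge3).
$$
A round is one layer. For $q=2$, $M$ is $A$ with its outputs interchanged. Let $H$ be the matrix of $k$ independent rounds followed by one more shuffle.

Define the *size* of a word to be $|\mathbf z|+\phi|\mathbf z'|$ if $q=2$, and $|\mathbf z|+|\mathbf z'|$ otherwise. Size lies between weight and twice the weight. A gate with exactly one nonzero input multiplies its contribution to the size by exactly $\lambda$; for $q=2$ this is the identity $1+\phi=\phi^2$.

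Let $L_j$ be the size after $j$ rounds, and let $o_j$ be the number of gates with two nonzero inputs in round $j+1$. Then
$$
\lambda(L_j-3o_j)\le L_{j+1}\le\lambda L_j. \tag{4}
$$
To lose only $O(1)$ layers, we must show that these collisions cost a bounded factor over all rounds together.

Set $\kappa=10^{-3}$, $\beta=\kappa^2$ and $D=160/\kappa$. Say that a word *escapes* if $L_j>\beta m$ for some $j\le k$.

**Lemma 3.** *Fix a word of weight $w$, where $D\le w\le\beta n/4$. Except with probability at most $2(w/n)^{4w/D}$, it either escapes or has $L_k\ge\lambda^kw/2$.*

*Proof.* Follow the word for as long as $L_j\le\beta m$. Put
$$
\gamma_j=\kappa(L_0/L_j)^{1/4}+(L_j/m)^{1/2},
$$
and call round $j+1$ *bad* if $o_j\ge\gamma_jL_j$.

Suppose that none of the first $j$ rounds is bad. By (4) and induction, $\gamma_i\le2\kappa$ and $L_{i+1}\ge\frac32L_i$ for $i<j$. The two parts of $\gamma_i$ are then dominated by geometric series, so
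$$
\sum_{i<j}\gamma_i\le\frac\kappa{1-(2/3)^{1/4}}+\frac\kappa{1-(2/3)^{1/2}}<0.02.
$$
Consequently $L_j\ge\lambda^jL_0\prod_{i<j}(1-3\gamma_i)\ge\lambda^jL_0/2$.

It remains to bound the probability that round $j+1$ is the first bad one. Given the past, $o_j$ is hypergeometric with mean $\mu\le L_j^2/(4m)$. It obeys the Chernoff bound $\Pr(o_j\ge s)\le(e\mu/s)^s$ [10]. For $s=\gamma_jL_j$ we have $e\mu/s\le(L_j/m)^{1/2}$. The probability is thus at most
$$
\exp\Big(-\frac\kappa2L_0^{1/4}L_j^{3/4}\ln\frac m{L_j}\Big).
$$
The function $\sqrt L\ln(m/L)$ increases for $L\le m/e^2$. Also $(L_j/L_0)^{1/4}\ge(3/2)^{j/4}\ge(j+1)/10$. So the last expression is at most
$$
(L_0/m)^{\kappa(j+1)L_0/20}\le(w/n)^{4(j+1)w/D},
$$
where we used $L_0\ge w$ and $L_0/m\le4w/n\le(w/n)^{1/2}$. Summing over $j\ge0$ proves the lemma. $\blacksquare$

The matrix $H^{-\mathsf T}$ has the same form as $H$, with $M^{-\mathsf T}$ in place of $M$. For $q=2$ this interchanges the roles of the halves. For $q\ge3$ the gate again has no zero entry. Hence the lemma also holds for $H^{-\mathsf T}$, with the corresponding size.

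### B. A precoder of constant size

*Proof of Proposition 1.* Choose a multiple $a$ of $2/\eta$ and an invertible $a\times a$ matrix $\Gamma$ such that each of the following codes has minimum distance at least $D$ and omits the all-one word:

- the span $\mathcal B$ of the last $(1-\eta)a$ rows;
- the dual $\mathcal B'$ of the span of the last $\eta a$ rows.

A uniform $\Gamma$ works with positive probability when $a$ is large. Indeed, each code contains a given nonzero word with probability at most $q^{-\eta a}$, and the number of forbidden words is polynomial in $a$.

Let $\Gamma_n$ be the direct sum of $n/a$ copies of $\Gamma$. Order its rows so that the first rows of all copies come first, then the second rows, and so on. Let $\Sigma$ be a uniform $n\times n$ monomial matrix, independent of $H$, and put
$$
F_0=\Gamma_n\Sigma H,\qquad k=\lceil\log_\lambda\ln n\rceil.
$$
Since $\Gamma$ is a product of a bounded number of elementary matrices, $F_0$ has depth at most $k+O(1)$. For all $K$ in the stated range,
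$$
\mathcal D_K\subseteq\mathcal B^{n/a}\Sigma H,\qquad
\mathcal D_K^\perp\subseteq(\mathcal B')^{n/a}\Sigma^{-\mathsf T}H^{-\mathsf T}.
$$
We show that the first containing code has $\Lambda_\delta\le1/n$ with probability $1-o(1)$. The same proof applies to the second, and the proposition follows.

Choose $\alpha>0$ so small that
$$
\alpha\le\beta/4,\qquad eDq^a\alpha\le1,\qquad(eq/\alpha)^\alpha\le2^{\beta/16}.
$$
Call a nonzero word of $\mathcal B^{n/a}\Sigma$ *light* if its weight is at most $\alpha n$, and *heavy* otherwise. We bound three contributions to $\Lambda_\delta$, using $\sum_{\mathbf x\in\mathbb F_q^n}\delta^{|\mathbf x|}\le(1+q\delta)^n$.

*Heavy words.* A given word of weight $w>\alpha n$ belongs to $\mathcal B^{n/a}\Sigma$ with probability equal to the fraction of weight-$w$ words that lie in $\mathcal B^{n/a}$. To bound this fraction, draw $n$ independent letters, each nonzero with probability $w/n$ and then uniform on the nonzero values. The total weight is $w$ with probability at least $1/(n+1)$. Each group of $a$ letters is the all-one word with probability at least $(\alpha/q)^a$. The fraction is therefore at most $(n+1)(1-(\alpha/q)^a)^{n/a}$.

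Since $H$ is a bijection independent of $\Sigma$, heavy words contribute in expectation at most
$$
(n+1)\big(1-(\alpha/q)^a\big)^{n/a}(1+q\delta)^n. \tag{5}
$$

*Light words that escape.* At the first time of escape, $\beta m<L_j\le2\beta m$. One half then has weight $v\in[\beta m/4,\,2\beta m]$. The next shuffle makes the word uniform on a set of at least $\binom mv\ge2^{\beta n/8}$ words, and the later operations are bijections independent of it. There are at most $(eq/\alpha)^{\alpha n}\le2^{\beta n/16}$ light words. Those that escape contribute in expectation at most
$$
2^{-\beta n/16}(1+q\delta)^n. \tag{6}
$$

*Light words that do not escape.* A word of $\mathcal B^{n/a}$ of weight $w$ is nonzero in at most $w/D$ of the copies. For $D\le w\le\alpha n$, the number of such words is at most
$$
(eDq^an/w)^{w/D}\le(n/w)^{2w/D}.
$$
So the conclusion of Lemma 3 holds for all light words, except with probability at most
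$$
\sum_{D\le w\le\alpha n}2(w/n)^{2w/D}.
$$
This tends to zero, since each term does and the terms are dominated by $2\alpha^{2w/D}$. Outside this event, a light word of weight $w$ that does not escape ends with weight at least $\lambda^kw/4\ge(w\ln n)/4$. If $\delta\le e^{-12}$, these words contribute at most
$$
\sum_{w\ge1}(qn)^wn^{-3w}=O(n^{-2}).
$$

Now fix $\delta\le e^{-12}$ so small that (5) and (6) decay exponentially in $n$. Markov's inequality completes the proof. $\blacksquare$

## IV. A final stage of constant depth

The constant $\delta$ is very small, so (3) by itself gives reliable decoding only on nearly noiseless channels. We now use the two conditions in (3) together to reach the symmetric capacity of $V$.

Let $\mathbf X$ be uniform on $\mathbb F_q^n$, let $\mathbf Y$ be the channel output, and put $\imath_n=\sum_j\imath(X_j,Y_j)$. Call a nonzero word $\mathbf d$ a *rival* if
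$$
V^{\otimes n}(\mathbf Y|\mathbf X+\mathbf d)\ge V^{\otimes n}(\mathbf Y|\mathbf X).
$$
For a linear code $\mathcal C$, let $P_e(\mathcal C)$ be the probability that $\mathcal C$ contains a rival. This bounds the error probability of maximum-likelihood decoding when the coset $\mathbf X+\mathcal C$ is known.

Divide the coordinates into $N=n/b$ blocks of length $b$. Let $\Pi$ be a uniform $n\times n$ permutation matrix. Let $G$ be block diagonal, with independent uniform invertible $b\times b$ blocks. The matrices $\Pi$, $G$ and the pair $(\mathbf X,\mathbf Y)$ are independent.

**Proposition 2.** *Fix $\eta,\delta\in(0,1/2]$. There is an integer $b$, depending only on $V,\eta,\delta$, such that the following holds for all large multiples $n$ of $b$. If $\mathcal D$ is a linear $(n,K)$ code with $\eta n\le K\le nI/\ln q$ and $\Lambda_\delta(\mathcal D),\Lambda_\delta(\mathcal D^\perp)\le1/n$, then*
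$$
\mathbb E\,P_e(\mathcal D\Pi G)\le\mathbb E\min\{1,\,2q^Ke^{-\imath_n}\}+3/n. \tag{7}
$$

By decreasing $\delta$, we may assume that $1/\delta$ is an integer. We take $b$ to be a multiple of it.

### A. Subcodes supported on sets of blocks

For a set $S$ of blocks or of coordinates, let $\mathcal E(S)$ denote the subcode of $\mathcal E$ supported inside $S$. If a fixed set $S$ covers $sn$ coordinates, then for every word $\mathbf c$,
$$
\Pr(\mathbf c\Pi\text{ is supported inside }S)\le s^{|\mathbf c|}. \tag{8}
$$

**Lemma 4.** *Let $\mathcal E$ be a linear code of length $n$ with $\Lambda_\delta(\mathcal E)\le1$, and let $\nu>0$. Except with probability at most $2^Ne^{-\nu^2n/2}$, every set $S$ of blocks satisfies*
$$
\dim(\mathcal E\Pi)(S)\le1+\nu n+\frac{(s-\delta)^+}{1-\delta}\dim\mathcal E,\qquad s=|S|/N. \tag{9}
$$

*Proof.* For sets $J,J'$ of coordinates,
$$
\mathcal E(J)+\mathcal E(J')\subseteq\mathcal E(J\cup J'),\qquad
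\mathcal E(J)\cap\mathcal E(J')=\mathcal E(J\cap J').
$$
So $\dim\mathcal E(J)$ is supermodular, and its average $h(j)$ over sets of size $j$ is convex in $j$. For $j\le\delta n$, (8) gives $h(j)\le\mathbb E(|\mathcal E(J)|-1)\le1$. Also $h(n)=\dim\mathcal E$. Convexity now gives (9) for the mean, without the term $\nu n$.

Exchanging one element of $J$ changes $\dim\mathcal E(J)$ by at most one. Expose the elements of a random $J$ in turn. Azuma's inequality bounds the probability of exceeding the mean by $\nu n$ by $e^{-\nu^2n/2}$. Take a union bound over the $2^N$ sets $S$. $\blacksquare$

### B. The error probability

*Proof of Proposition 2.* Put $\theta=\eta\delta/4$, and choose $0<\nu\le\theta$ with
$$
\nu(1+\ln q)\le I\delta\theta/2.
$$
These constants do not depend on $b$. Since $N=n/b$, taking $b$ large makes each term of the form $4^Ne^{-cn}$ below exponentially small in $n$.

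Call $\Pi$ *good* if (9) holds for all $S$, for both $\mathcal D$ and $\mathcal D^\perp$. Let $\imath_S$ be the sum of $\imath(X_j,Y_j)$ over the coordinates in $S$. Call $(\mathbf X,\mathbf Y)$ *typical* if $\imath_S\ge(sI-\nu)n$ for every set $S$ of blocks.

The summands $\imath(X_j,Y_j)$ are bounded almost surely. By Hoeffding's inequality, typicality fails with probability at most $2^Ne^{-c\nu^2n}$, where $c>0$ depends only on $V$. Together with Lemma 4, this shows that $\Pi$ is good and $(\mathbf X,\mathbf Y)$ is typical, except with exponentially small probability.

As $\mathbf d$ ranges over the words supported inside $S$, the likelihood ratios of $\mathbf X+\mathbf d$ to $\mathbf X$ sum to $q^{sn}e^{-\imath_S}$. Hence
$$
\#\{\text{rivals supported inside }S\}\le q^{sn}e^{-\imath_S}. \tag{10}
$$

The *block support* of a word is the set of its nonzero blocks. Multiplication by $G$, or by $G^{-1}$, makes a fixed word uniform among the words with the same block support. We classify codewords by the fraction $s$ of blocks in their block support.

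*Small supports: $s\le\theta$.* By the Bhattacharyya bound, a fixed $\mathbf d$ is a rival with probability at most $\prod_jZ(d_j)$, where
$$
Z(d)=\frac1q\sum_{x,y}\sqrt{V(y|x)V(y|x+d)}.
$$
Let $\bar Z=q^{-1}\sum_dZ(d)$. Since $I>0$, we have $\bar Z<1$. The average of the product over a uniform nonzero block is at most $\zeta:=\bar Z^b$, because $Z(0)=1$. Take $b$ so large that $\theta+2\zeta\le\delta$.

If $\mathbf c\Pi$ has $j\le\theta N$ nonzero blocks, then $\mathbf c\Pi G$ is a rival with probability at most $\zeta^j$. Let $\Omega$ contain each block independently with probability $\zeta$. It contains these $j$ blocks with probability $\zeta^j$. By Markov's inequality, it contains at most $2\zeta N$ others with probability at least $1/2$. Thus
$$
\zeta^j\le2\Pr\nolimits_\Omega\big(\mathbf c\Pi\text{ is supported inside }\Omega,\ |\Omega|\le\delta N\big).
$$
By (8), the average of the right side over $\Pi$ is at most $2\delta^{|\mathbf c|}$. This class therefore contributes at most $2\Lambda_\delta(\mathcal D)\le2/n$.

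*Intermediate supports: $\theta<s<1-\theta$.* Fix a good $\Pi$ and a typical $(\mathbf X,\mathbf Y)$. In this range,
$$
\frac{(s-\delta)^+}{1-\delta}\le s-\delta\theta.
$$
By (9) and $K\ln q\le nI$, the number of words of $\mathcal D\Pi$ with block support $S$ is at most
$$
q\exp\big(n[\nu\ln q+I(s-\delta\theta)]\big).
$$
After multiplication by $G$, each is uniform on $(q^b-1)^{|S|}\ge2^{-N}q^{sn}$ words. By (10), it is a rival with probability at most $2^Ne^{-(sI-\nu)n}$. Summing over the words and over $S$ gives at most $q\,4^Ne^{-nI\delta\theta/2}$, which is exponentially small.

*Large supports: $s\ge1-\theta$.* Fix a word $\mathbf d$ with such a block support $S$. We claim that, for large $n$,
$$
\Pr(\mathbf d\in\mathcal D\Pi G,\ \Pi\text{ good})\le2q^{K-n}. \tag{11}
$$
For a nontrivial additive character $\chi$ of $\mathbb F_q$, the indicator of $\mathbf v\in\mathcal D\Pi$ equals
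$$
q^{K-n}\sum_{\mathbf h\in\mathcal D^\perp\Pi}\chi(\mathbf h\cdot\mathbf v).
$$
Take $\mathbf v=\mathbf dG^{-1}$ and average over $G$. Each nonzero block of $\mathbf h$ that lies in $S$ gives a factor $-\xi$, where $\xi=1/(q^b-1)$. Every other block gives a factor 1.

Now let $\Omega$ contain all blocks outside $S$, and each block of $S$ independently with probability $\xi$. Taking absolute values term by term gives
$$
\Pr\nolimits_G(\mathbf d\in\mathcal D\Pi G)\le q^{K-n}\,\mathbb E_\Omega\big|(\mathcal D^\perp\Pi)(\Omega)\big|. \tag{12}
$$
Write $t=|\Omega|/N$. For a set $\Omega$ with $t\le\delta$, (8) bounds the average over $\Pi$ of this subcode size by $1+\Lambda_\delta(\mathcal D^\perp)\le1+1/n$.

A given set $\Omega$ with $t>\delta$ has probability at most
$$
\xi^{(t-\theta)N}\le2^Nq^{-(t-\theta)n}.
$$
For good $\Pi$, its subcode has at most $q^{1+\nu n+t(n-K)}$ words, by (9). Since $tK\ge\eta\delta n$, all these sets together contribute at most
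$$
q\,4^Nq^{-(\eta\delta-\nu-\theta)n}\le q\,4^Nq^{-\eta\delta n/2}
$$
to the expectation in (12). This is exponentially small, which proves (11).

By (10), there are at most $q^ne^{-\imath_n}$ rivals in all. Given $(\mathbf X,\mathbf Y)$, the probability that $\Pi$ is good and the code contains a rival of large support is therefore at most $\min\{1,2q^Ke^{-\imath_n}\}$.

The exponentially small terms are uniform in $\mathcal D$ and $K$, and their sum is below $1/n$ for large $n$. Adding the contributions gives (7). $\blacksquare$

## V. Sum cutoff rate of the construction

Choose $\eta$ with $1/\eta$ an integer and $\eta<I/\ln q<1-\eta$. Take $a,\delta,F_0$ from Proposition 1 and $b$ from Proposition 2. For a large multiple $n$ of $ab$, the label map is
$$
f(\mathbf u)=\mathbf uF,\qquad F=F_0\Pi G.
$$
The blocks of $G$ have constant size, so $F$ has depth at most $\log_\lambda\ln n+O(1)$. Its last $K$ rows span $\mathcal C_K=\mathcal D_K\Pi G$.

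*Proof of the upper bound in Theorem 1.* Put $K^*=\lfloor nI/\ln q\rfloor$ and $p_K=\mathbb E\,P_e(\mathcal C_K)$. Let $\eta n\le K\le K^*$ and $j=K^*-K$. In (7), separate the event $\imath_n\le nI-\frac j2\ln q$. Hoeffding's inequality gives
$$
p_K\le e^{-cj^2/n}+2q^{-j/2}+3/n
$$
for some $c>0$ depending only on $V$. For $K<\eta n$, the codes are nested, so $p_K\le p_{\eta n}=O(1/n)$. Hence $\sum_{K\le K^*}\sqrt{p_K}=O(\sqrt n)$. By Jensen's inequality, some choice of $\Pi$ and $G$ satisfies
$$
\sum_{K=1}^{K^*}\sqrt{P_e(\mathcal C_K)}=O(\sqrt n). \tag{13}
$$

Fix this choice and let $i=n-K+1$. The inputs $U_1,\dots,U_{i-1}$ determine the coset $\mathbf X+\mathcal C_K$. So $U_i$ can be guessed from the output of $W_i$ with error probability at most $P_e(\mathcal C_K)$.

Let $\pi$ be the posterior distribution of $U_i$ given that output, and put $\rho=1-\max_u\pi(u)$. Then $\mathbb E\rho\le P_e(\mathcal C_K)$, and
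$$
e^{-R_0(Q_i,W_i)}=\frac1q\,\mathbb E\Big(\sum_u\sqrt{\pi(u)}\Big)^2
\le\frac1q\,\mathbb E\big(1+\sqrt{q\rho}\big)^2
\le\frac{1+3q\sqrt{P_e(\mathcal C_K)}}q.
$$
Thus $R_0(Q_i,W_i)\ge\ln q-3q\sqrt{P_e(\mathcal C_K)}$. The remaining cutoff rates are nonnegative, so (13) gives $\hat R_{0,S}\ge I-O(n^{-1/2})$.

Sum cutoff rates add when maps act on disjoint groups of coordinates. If $n$ is not a multiple of $ab$, we leave fewer than $ab$ coordinates uncombined, at a total cost $O(1)$. Small values of $n$ are covered by $\Delta\le I$. Hence there are constants $k_0$ and $c'$ such that
$$
\Delta(n,k)\le c'/\sqrt n\quad\text{for all }n\le n_1:=\lfloor\exp(\lambda^{k-k_0})\rfloor.
$$
For $n>n_1$, divide the coordinates into at most $2n/n_1$ groups of size at most $n_1$. Each group loses at most $c'\sqrt{n_1}$ in sum cutoff rate, so $\Delta(n,k)\le2c'/\sqrt{n_1}$. This proves (2). $\blacksquare$

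*Proof of Theorem 2(a).* Let $T$ be an independent exponential variable of mean one. The first term on the right of (7) equals $\Pr(\imath_n\le K\ln q+\ln2+T)$. The Berry–Esseen theorem and the boundedness of $\Phi'$ give, for $\eta n\le K\le K^*$,
$$
p_K\le\Phi\Big(\frac{K\ln q-nI}{\sigma\sqrt n}\Big)+O(n^{-1/2}).
$$
This is at most $p$ for an integer $K$ with $K\ln q=nI+\sigma\sqrt n\,\Phi^{-1}(p)-O(1)$. Since $p<1/2$, this $K$ lies in the required range for large $n$. Some choice of $\Pi$, $G$ and the first $n-K$ inputs does at least as well as the average. For lengths not divisible by $ab$, fix the $O(1)$ leftover inputs as well. $\blacksquare$

## VI. Concluding remarks

For channels with a prime-power number of inputs that satisfy (1), we have found, up to an additive constant, the depth needed to bring the sum cutoff rate within $\epsilon$ of the symmetric capacity. For binary inputs, Arıkan's gate $A$ suffices to attain it, and the exponential saving over Kronecker powers comes from the wiring. The golden ratio appears because no invertible two-bit gate makes both outputs depend on both inputs.

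Doubly logarithmic depth has precedents. Besides the average-depth result of Wang and Duursma [7], Liu, Du, Liu and Ma [11] prove a depth lower bound of this order for quantum encoders with arbitrary wiring, and give one-dimensional encoders of logarithmic depth. Sparse generator matrices, as in [12], can be evaluated in small depth if additional wires are available, which a label map does not allow. Li [13] reaches capacity on additive noise channels in inverse-Ackermann depth, using gates of unbounded fan-in. To our knowledge, the optimal depth in the present model was not known for any noisy channel.

Several ingredients also come from earlier work. Cascades of rate-one maps and random interleavers were studied by Pfister and Siegel [14]. Random circuits of two-input gates were shown to give good quantum codes by Brown and Fawzi [15], and in depth $O(\ln n)$ by Anand et al. [16]. Independent random inner matrices go back to Thommesen [17], and following a good code by one random local stage is an idea used in [13] and [18]. Proposition 2 adds the condition on the dual code. It allows an invertible stage of fixed block size to give a gap of order $n^{-1/2}$.

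The additive constants in our proofs are large, and we claim no improvement of the values tabulated in [1] for $k\le4$. On an erasure channel, the subchannel posteriors for our maps can be computed by Gaussian elimination. For other channels we have no efficient method, whereas the constructions of [4], [6] and [7] do have one. Whether the optimal depth can be attained on the BSC with polynomial-time decoding remains open.
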